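# Spurious Mean–Variance Coupling in Gaussian Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian reward models predict a mean and a standard deviation for each response, and the second output is read as annotator disagreement. Fang et al. (2026) found the two outputs strongly correlated after training on preferences, and proposed anchor labels to fix the location and scale of the reward. A correlation, however, does not depend on location or scale. We ask where it can come from, and show that the likelihood creates it even when all responses are equally noisy. The cause is a nearly flat ridge on which the standard deviation is the $2/7$ power of an affine function of the mean. We prove that every good fit to constant-variance preferences lies near this ridge. The maximum likelihood estimator moves along it, so the absolute correlation of its outputs tends to one as the sample grows. On Bradley–Terry preferences between close responses, the optimal standard deviation is asymptotically linear in the mean, with a universal slope of $\pm1.1038\ldots$. This slope is steep enough to reverse a quantile reward. Finally, anchors with small weight $\lambda$ from a deterministic judge can create heteroscedasticity of order $\lambda^{1/7}$, even if the judge knows the true mean reward.

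## 1 Introduction

Reward models for language model alignment are usually trained on pairwise preferences with the Bradley–Terry (BT) loss. Because annotators disagree, several authors replace the scalar reward by a Gaussian distribution with a learned mean $r$ and standard deviation $s$ (Siththaranjan et al., 2024; Zhang et al., 2025). The aim is to separate the quality of a response from the disagreement about it.

Fang et al. (2026) test this separation by computing the Pearson correlation of the two outputs. Preference-only training gives $0.291$, $0.859$, $0.592$ and $0.787$ on their four datasets. They note that preferences are invariant under $(r,s)\mapsto(cr+b,cs)$, and remove this freedom with two threshold labels, called anchors. With anchors, the correlations range from $-0.553$ to $0.412$, depending on the dataset and the judge.

The affine invariance leaves the correlation unchanged, so it cannot explain these numbers. *Why would a Gaussian reward model couple its variance to its mean, and what do anchors do to the coupling?* We study this question when the true noise level is constant, so that any coupling is an artifact.

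Our contributions are: (1) an explicit ridge of the likelihood, and a sharp stability theorem placing every good fit near it; (2) proofs that sampling noise and the logistic link each drive the absolute correlation to one, with exact rates in the first case and an exact slope in the second; (3) the order and sign of the coupling created by lightly weighted anchors from an external judge.

**Related work.** Three lines of work are closest.

***(i) Identification.*** The Gaussian reward model is Case III of Thurstone (1927), and constant variance is Case V. Mosteller (1951) examined the effect of one aberrant standard deviation. Iverson (1979, 1987) studied the uniqueness of Case III representations and their relation to models with a fixed link. We cite these papers from memory. We claim no novelty for exact uniqueness, which is the case $\delta=0$ of Theorem 1, and cannot exclude that the curve in Proposition 1 occurs in this literature. Cherapanamjeri et al. (2025) show that pairs do not identify correlations between the utilities of different responses. In our setting the model is identified up to affine maps, and the coupling appears anyway.

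***(ii) Estimation.*** Models with a fixed link have normal limit theory (Han et al., 2024). Fang et al. (2026) prove convergence rates when the anchors are drawn from the Gaussian model itself. Their theory does not cover preference-only training, or the deterministic judges used in their experiments on real data.

***(iii) Singular information.*** Rotnitzky et al. (2000) developed likelihood asymptotics for an information matrix of corank one. The fractional rate and half-normal limit in Theorem 2 follow their pattern, and the proof uses the cone projection of Chernoff (1954). We determine the order of the singularity in this model. We also analyze the event on which the half-normal limit vanishes, which is needed to control the correlation.

## 2 Preliminaries

Let $u\sim\mathbb P$ be the feature of a prompt–response pair, and let a comparison have features $(u_1,u_2)\sim\mathbb Q$. We write $f_i=f(u_i)$. The norm $\|\cdot\|$ is that of $L_2(\mathbb P)$ or $L_2(\mathbb P\otimes\mathbb P)$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

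**Gaussian reward model.** The first response is preferred with probability $\Phi(z)$, where

$$z(r,s)=\frac{r_1-r_2}{\sqrt{s_1^2+s_2^2}}.$$

We fit over the class $\Theta_B$ of all measurable $(r,s)$ with $|r|\le B$ and $|\log s|\le B$. If the true probability is $\Phi(z^*)$, the excess preference loss is

$$\mathcal E(r,s)=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathrm{Bern}(\Phi(z^*))\,\big\|\,\mathrm{Bern}(\Phi(z(r,s)))\big).$$

**Anchor loss.** Given thresholds $\tau_1<\tau_2$ and a quality label $A\in\{0,1,2\}$, the anchor loss of Fang et al. is

$$\mathcal M_{\rm anc}(r,s)=\mathbb E\,\ell_A\Big(\frac{\tau_1-r}{s},\frac{\tau_2-r}{s}\Big).$$

Here $\ell_0,\ell_1,\ell_2$, evaluated at $(x_1,x_2)$, are the negative logarithms of $\Phi(x_1)$, $\Phi(x_2)-\Phi(x_1)$ and $1-\Phi(x_2)$. The joint objective is $\mathcal E+\lambda\mathcal M_{\rm anc}$.

**Summaries of a fit.** We measure the correlation, the slope and the heteroscedasticity:

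$$\rho=\mathrm{Corr}(r,s),\qquad \beta=\frac{\mathrm{Cov}(r,s)}{\mathrm{Var}(r)},\qquad H=\frac{\mathrm{sd}(s)}{\mathbb Es}.$$

An undefined ratio is set to zero. All three summaries are invariant under $(r,s)\mapsto(cr+b,cs)$ with $c>0$.

## 3 Identifiability

We first exhibit a nonlinear change of reward that preferences can barely detect. For $1+\frac52\kappa t>0$, define

$$S_\kappa(t)=\big(1+\tfrac52\kappa t\big)^{2/5},\qquad R_\kappa(t)=\int_0^tS_\kappa .$$

Then $S_\kappa=(1+\frac72\kappa R_\kappa)^{2/7}$. Given a reward $\theta$, we call $\kappa\mapsto(R_\kappa(\theta),S_\kappa(\theta))$ the *ridge*. It passes through the constant-variance model $(\theta,1)$ at $\kappa=0$.

**Proposition 1 (Flatness of the ridge).** *For each pair of responses, let $\ell=S_\kappa(\theta_1)/S_\kappa(\theta_2)$. Then $z(R_\kappa(\theta),S_\kappa(\theta))=\sqrt Q\,z(\theta,1)$, where*

$$1\le Q\le\min\Big\{\frac{50}{49},\ 1+\frac1{10}\big(\ell^{1/2}+\ell^{-1/2}-2\big)^2\Big\}.$$

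*The two preference probabilities differ by less than $0.0025$. The KL divergence of one vote under $(\theta,1)$ relative to the ridge model is at most $(Q-1)^2/4$.*

The bound $0.0025$ holds however unequal the standard deviations become. For a numerical example, suppose the best response has twice the standard deviation of the worst. One vote then carries a divergence below $5.5\times10^{-7}$. By Pinsker's inequality, any test between this model and constant variance from $100{,}000$ votes has error probabilities summing to more than $0.83$. The same holds if the worst response has twice the standard deviation of the best.

## 4 Methodology

We analyze a fit by separating its position along the ridge from its distance to the ridge. After an affine normalization, we write

$$(cr+b,\ c^2s^2)=\big(R_\kappa(\theta),\,S_\kappa(\theta)^2\big)+\eta, \tag{1}$$

where the remainder $\eta$ belongs to

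$$\mathcal H=\{(\xi,\omega)\in L_2(\mathbb P)^2:\ \mathbb E\xi=\mathbb E\omega=\mathbb E[\theta\omega]=0\}.$$

We will show that the excess loss is at least a constant times $\|\eta\|^2+\kappa^8$. A small perturbation of the loss can therefore move $\kappa$ much further than $\eta$. Since $S_\kappa(\theta)\approx1+\kappa\theta$, the resulting standard deviation is almost linear in the mean.

## 5 Theory

We use two assumptions throughout.

**Assumption 1 (Data generation).** The density of $\mathbb Q$ with respect to $\mathbb P\otimes\mathbb P$ is bounded above and below by positive constants.

**Assumption 2 (True reward).** The function $\theta$ satisfies $\mathbb E\theta=0$ and $\sup|\theta|<B$. The law of $\theta(u)$ has at least four support points.

Assumption 1 holds when two responses to a fixed prompt are sampled independently. For pooled prompts it is an overlap condition on their features. Without some overlap, separate affine changes for different prompts could alter the pooled correlation. We assume no smoothness, and the feature space is arbitrary. Constants may depend on $\mathbb P,\mathbb Q,\theta,B$ and, where present, the anchors.

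**Theorem 1 (Every good fit is near the ridge).** *Let preferences follow $(\theta,1)$. There are $\delta_0,C>0$ such that every $(r,s)\in\Theta_B$ with $\delta:=\mathcal E(r,s)^{1/2}\le\delta_0$ has a representation (1) with*

$$\|\eta\|+\kappa^4\le C\delta.$$

*Consequently,*

$$H\le C\delta^{1/4},\qquad \min_{a_0,a_1}\|s^{7/2}-a_0-a_1r\|\le C\delta,$$

*and $\sqrt{1-\rho^2}\le C(H+\delta/H)$ whenever $H>0$.*

The ridge attains the exponent $1/4$. The theorem applies to any architecture and training algorithm: heteroscedasticity much larger than the fitting error must be almost collinear with the mean. It also suggests a diagnostic. Under constant variance, the residual from regressing $\hat s^{7/2}$ on $\hat r$ is $O(\delta)$, whereas the spread of $\hat s$ can have order $\delta^{1/4}$.

We next show that maximum likelihood does move along the ridge.

**Theorem 2 (Coupling from sampling noise).** *Let $\mathbb P$ be uniform on a fixed finite set of responses with distinct values of $\theta$. Suppose each pair receives $N$ independent votes from $(\theta,1)$. For any maximum likelihood estimator over $\Theta_B$, as $N\to\infty$,*

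$$|\hat\rho|\to1\ \text{ in probability},\qquad N^{1/8}\hat H\Rightarrow C_\theta\max(Z,0)^{1/4},$$

*where $Z$ is standard normal and $C_\theta>0$. Moreover, $N^{1/6}\hat H$ is bounded away from zero in probability, and each sign of $\hat\rho$ has probability at least $1/4-o(1)$.*

The model in Theorem 2 is correctly specified and the estimator is consistent up to affine maps. More data shrink the false heteroscedasticity slowly, while its correlation with the mean becomes perfect.

BT preferences also give every response the same noise distribution. For them, coupling appears even with infinite data. Define

$$\beta_*=\Big[\frac2\pi\Big(4-\pi+\sqrt{\pi^2-\tfrac{16}3\pi+8}\,\Big)\Big]^{1/2}=1.1038\ldots$$

Let $r_q=r+\Phi^{-1}(q)s$ be the quantile reward that Fang et al. use for best-of-$N$ selection.

**Theorem 3 (A universal slope on BT preferences).** *Let the true preference probability be $1/(1+e^{-\epsilon(\theta_1-\theta_2)})$, and let $\epsilon\downarrow0$. Then $\inf_{\Theta_B}\mathcal E=O(\epsilon^{12})$. Every family of fits in $\Theta_B$ with $\mathcal E=o(\epsilon^{10})$, and hence every family of minimizers, satisfies*

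$$|\rho|\to1,\qquad|\beta|\to\beta_*.$$

*For each fixed $0<q<\Phi(-1/\beta_*)\approx0.182$, it also satisfies*

$$\min\{\mathrm{Corr}(r_q,\theta),\ \mathrm{Corr}(r_{1-q},\theta)\}\to-1.$$

*The reversed reward is $r_q$ when $\beta>0$ and $r_{1-q}$ when $\beta<0$.*

The limit $\beta_*$ depends neither on the reward nor on the response distribution. Since $\beta_*>1$, one of $r-s$ and $r+s$ asymptotically ranks the responses backwards. Both cases occur, because replacing $(\theta,r)$ by $(-\theta,-r)$ preserves the loss and changes the sign of $\beta$.

We now add anchors. When they are drawn from the true Gaussian model, the truth minimizes the joint population loss, as Fang et al. show. An external judge need not behave this way. We therefore allow any conditional law of $A$ given $u$, provided that all three classes have positive overall probability. Put

$$\mathcal A(\kappa,t)=\mathbb E\,\ell_A\Big(\frac{t_1-R_\kappa(\theta)}{S_\kappa(\theta)},\frac{t_2-R_\kappa(\theta)}{S_\kappa(\theta)}\Big),\qquad t_1<t_2.$$

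The function $\mathcal A(0,\cdot)$ has a unique minimizer $t^*$ (Appendix B.8). The derivative of the judge's loss along the ridge is

$$\alpha=\partial_\kappa\mathcal A(0,t^*)=\sum_{j=1}^2\mathbb E\Big[\big(\tfrac12\theta^2-t_j^*\theta\big)\,\partial_j\ell_A(t_1^*-\theta,t_2^*-\theta)\Big]. \tag{2}$$

We take $B$ large enough that the image of $(\theta,1)$ under the affine map sending $t^*$ to $\tau$ lies in $\Theta_{B'}$ for some $B'<B$.

**Theorem 4 (Coupling from anchors).** *Let preferences follow $(\theta,1)$, and suppose $\alpha\ne0$. Let $(r_\lambda,s_\lambda)$ minimize $\mathcal E+\lambda\mathcal M_{\rm anc}$ over $\Theta_B$ up to $o(\lambda^{8/7})$. Then, as $\lambda\downarrow0$,*

$$H\asymp\lambda^{1/7},\qquad\rho\to-\operatorname{sign}\alpha.$$

In a regular model, an auxiliary loss of weight $\lambda$ causes a bias of order $\lambda$. The scale $\lambda^{1/7}$ halves only when $\lambda$ is divided by $128$. Even a perfectly informed judge can cause this bias under the quartile rule used by Fang et al.

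**Corollary 1 (An exact judge converts skewness into variance).** *Let $\theta=a\theta_0$, where $\theta_0$ is bounded, centered and has a continuous law. Set $A=0$ on its bottom quarter, $A=2$ on its top quarter, and $A=1$ otherwise. Let $m_j=\mathbb E[\theta_0\mid A=j]$, and suppose $m_0-2m_1+m_2\ne0$. For every sufficiently small fixed $a>0$, Theorem 4 applies and*

$$\rho\to\operatorname{sign}(m_0-2m_1+m_2).$$

Thus a tail of very poor responses produces a negative correlation, and a tail of very good ones produces a positive correlation. Appendix A states the auxiliary results, and Appendix B contains all proofs.

## 6 Conclusion

The Gaussian preference loss is flat to eighth order along a ridge through each constant-variance model considered here. Sampling noise, the logistic link and an external judge can each move the fit along this ridge. A strong correlation between the two outputs is therefore not, by itself, evidence that disagreement depends on quality.

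Theorems 2–4 are asymptotic and concern fits that are optimized accurately over a rich class. We ran no experiments and do not determine how much each mechanism contributes to the correlations reported for trained networks.

## Appendix A. Auxiliary results

We treat the Gaussian and logistic links together. Let $D=\theta_1-\theta_2$ and

$$G(h)=\Big(\frac{2\operatorname{erf}^{-1}(\tanh h)}{\sqrt\pi\,h}\Big)^2,\qquad \zeta_\epsilon=D\sqrt{G(\epsilon D/2)/2},$$

with $G(0)=1$. The true margin is $z^*=\zeta_0$ under $(\theta,1)$, and $z^*=\frac{\sqrt\pi}2\epsilon\,\zeta_\epsilon$ in Theorem 3. The series

$$\tfrac2{\sqrt\pi}\operatorname{erf}^{-1}t=t+\tfrac\pi{12}t^3+\tfrac{7\pi^2}{480}t^5+\cdots,\qquad\tanh h=h-\tfrac13h^3+\tfrac2{15}h^5+\cdots$$

give $G(h)=1-\gamma h^2+\nu h^4+O(h^6)$, where

$$\gamma=\frac{4-\pi}6,\qquad\nu=\frac{\gamma^2}4+\frac4{15}-\frac\pi6+\frac{7\pi^2}{240}. \tag{A.1}$$

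For $v=s^2$, define

$$F_\epsilon(f,v)=(f_1-f_2)^2-\zeta_\epsilon^2(v_1+v_2)=(v_1+v_2)\big(z(f,s)^2-\zeta_\epsilon^2\big).$$

The derivative of $F_0$ at $(\theta,1)$ in the direction $\eta=(\xi,\omega)$ is

$$L\eta=2D(\xi_1-\xi_2)-\tfrac12D^2(\omega_1+\omega_2).$$

To extend the ridge, let $w$ solve

$$w''=\tfrac{15}4\gamma\epsilon^2w,\qquad w(0)=1,\qquad w'(0)=\tfrac52\kappa.$$

Put $S=w^{2/5}$, $R(t)=\int_0^tS$ and $\mu=|\kappa|+\epsilon$. For small $\mu$, these functions are defined on $[-B,B]$. At $\epsilon=0$ they equal $S_\kappa$ and $R_\kappa$.

**Lemma 1 (Error along the ridge).** *Uniformly in $(u_1,u_2)$,*

$$F_\epsilon(R(\theta),S(\theta)^2)=\tfrac1{16}\Omega(\kappa,\epsilon)D^6+O(\mu^5),$$

*where*

$$10\,\Omega(\kappa,\epsilon)=\kappa^4-6\gamma\epsilon^2\kappa^2+(13\gamma^2-10\nu)\epsilon^4.$$

Let $\mathcal P_j$ be the polynomials in $\theta$ of degree at most $j$. Let $\Pi_j$ be the projection onto their orthogonal complement in $L_2(\mathbb P)$. Put $\mathcal C=\Pi_0\otimes\Pi_0$ and $\chi=\Pi_2\theta^3$. By Assumption 2, the functions $1,\theta,\theta^2,\theta^3$ are linearly independent, so $\chi\neq0$.

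**Lemma 2 (Rigidity).**

*(i) For all $\eta\in\mathcal H$ and $t\in\mathbb R$, we have $\|\eta\|+|t|\le C\|\mathcal C(L\eta+tD^6)\|$.*

*(ii) Consider a sequence of pairs $(f,s)$ with $f$ and $\log s$ uniformly bounded and $\|z(f,s)-\zeta_0\|\to0$. Along a subsequence, $(f,s^2)$ converges in $L_2$ to $(a_0+a_1\theta,a_1^2)$ for some $a_0$ and some $a_1>0$.*

**Lemma 3 (Ridge coordinates).** *Let $f\in L_2(\mathbb P)$, $|\log s|\le B$ and $d=\|z(f,s)-\zeta_\epsilon\|$. If $d+\epsilon$ is sufficiently small, there are $c\in[1/C,C]$, $b,\kappa\in\mathbb R$ and $\eta\in\mathcal H$ such that*

$$(cf+b,c^2s^2)=(R(\theta),S(\theta)^2)+\eta,\qquad\|\eta\|+|\Omega(\kappa,\epsilon)|\le C(d+\mu^5).$$

*Moreover, $\kappa\to0$ uniformly as $d+\epsilon\to0$.*

Finally, Bernoulli divergence is comparable to the squared difference of margins when the margins are bounded. Assumption 1 therefore gives, uniformly on $\Theta_B$ and for small $\epsilon$,

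$$\mathcal E(r,s)\asymp\|z(r,s)-z^*\|^2. \tag{A.2}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 1

If $\kappa=0$ or $\theta_1=\theta_2$, take $Q=1$. Otherwise let $x=S_\kappa(\theta_1)^{1/2}$, $y=S_\kappa(\theta_2)^{1/2}$ and $t=x/y+y/x\ge2$. Then

$$D=\tfrac2{5\kappa}(x^5-y^5),\qquad R_\kappa(\theta_1)-R_\kappa(\theta_2)=\tfrac2{7\kappa}(x^7-y^7).$$

The two margins have the same sign, and their squared ratio is

$$Q=\frac{50}{49}\,\frac{(x^7-y^7)^2}{(x^5-y^5)^2(x^4+y^4)}=\frac{50\,P^2}{49\,U},$$

where $P=t^3+t^2-2t-1$ and $U=(t^2+t-1)^2(t^2-2)$. Expansion gives

$$U-P^2=t^2-3,\qquad 50P^2-49U=(t-2)^2(t^4+6t^3+17t^2+38t+37).$$

Hence $1\le Q\le50/49$. On $t\ge2$, the last quartic divided by $t^4$ is decreasing, while $U/t^4=(t+1-1/t)^2(1-2/t^2)$ is increasing. So $(Q-1)/(t-2)^2$ is at most its limit at $t=2$, which is $245/(49\cdot50)=1/10$.

Since $|z|\varphi(z)\le\varphi(1)$, we have

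$$|\Phi(\sqrt Qz)-\Phi(z)|\le\tfrac12\varphi(1)\log\tfrac{50}{49}<0.0025.$$

The two votes are the indicators of $(-\infty,z]$ under $\mathcal N(0,1)$ and $\mathcal N(0,1/Q)$. By data processing, their divergence is at most $\frac12(Q-1-\log Q)\le(Q-1)^2/4$. ∎

### B.2 Proof of Lemma 1

Put $V=S^2$, $k=S'/S$ and $e=\gamma\epsilon^2$. The equation for $w$ gives $k'=\frac32e-\frac52k^2$. Repeated differentiation yields

$$\frac{S''}S=\tfrac32(e-k^2),\qquad\frac{S'''}S=6k^3-3ek,\qquad\frac{S^{(4)}}S=-39k^4+\tfrac{63}2ek^2-\tfrac92e^2,$$

$$\frac{V''}V=3e-k^2,\qquad\frac{V^{(4)}}V=-\tfrac{33}2k^4+12ek^2+\tfrac92e^2.$$

On $[-B,B]$ we have $w=1+O(\mu)$, and the $j$th derivatives of $w$, $S$ and $V$ are $O(\mu^j)$. Taylor expansion about the midpoint of $\theta_1$ and $\theta_2$, with $h=D/2$, gives

$$\frac{F_\epsilon}{D^2}=\Big(S+\frac{S''h^2}6+\frac{S^{(4)}h^4}{120}\Big)^2-(1-eh^2+\nu\epsilon^4h^4)\Big(V+\frac{V''h^2}2+\frac{V^{(4)}h^4}{24}\Big)+O(\mu^6).$$

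The constant term vanishes. The coefficient of $h^2$ is $V[\frac12(e-k^2)+e-\frac12(3e-k^2)]=0$. The coefficient of $h^4$ is

$$\frac{(S'')^2}{36}+\frac{SS^{(4)}}{60}-\frac{V^{(4)}}{24}+\frac{eV''}2-\nu\epsilon^4V=V\Big(\frac{k^4-6ek^2+13e^2}{10}-\nu\epsilon^4\Big).$$

This equals $V\,\Omega(k,\epsilon)$, and the higher terms are $O(\mu^6)$. Since $V=1+O(\mu)$ and $k=\kappa+O(\mu^2)$, the claim follows. ∎

### B.3 Proof of Lemma 2

**Step 1: A polynomial fact.** Let $p$ be a symmetric polynomial in two variables, of total degree at most four, that vanishes on the diagonal. We claim that $\mathcal Cp(\theta_1,\theta_2)=0$ implies $p=0$.

The mixed monomials of $p$ have exponents $1\le i,j\le3$, and the kernels $\Pi_0\theta^i\otimes\Pi_0\theta^j$ are linearly independent. So all mixed coefficients vanish, and $p(t_1,t_2)=p_0(t_1)+p_0(t_2)$. Vanishing on the diagonal gives $p_0=0$.

**Step 2: Part (i).** Every term of $L\eta$ is a polynomial of degree at most two in one of its arguments. Therefore

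$$(\Pi_2\otimes\Pi_2)(L\eta+tD^6)=-20t\,\chi\otimes\chi. \tag{B.1}$$

This bounds $|t|$, so it remains to prove $\|\eta\|\le C\|\mathcal CL\eta\|$. If this fails, there is a sequence of unit vectors in $\mathcal H$ with $\mathcal CL\eta\to0$. We have

$$(\Pi_2\otimes\Pi_0)L\eta=\Pi_2(\theta\omega-2\xi)\otimes\theta-\tfrac12\Pi_2\omega\otimes\Pi_0\theta^2.$$

The functions $\theta$ and $\Pi_0\theta^2$ are linearly independent. Hence $\Pi_2\omega\to0$ and $\Pi_2(\theta\omega-2\xi)\to0$. A subsequence thus converges to a unit vector in $\mathcal H$ with

$$\xi=\sum_{j\le3}a_j\theta^j,\qquad\omega=\sum_{j\le2}b_j\theta^j,\qquad\mathcal CL\eta=0.$$

By Step 1, the polynomial

$$2a_1-b_0+(2a_2-\tfrac12b_1)(t_1+t_2)+2a_3(t_1^2+t_1t_2+t_2^2)-\tfrac12b_2(t_1^2+t_2^2)$$

vanishes. So $a_3=b_2=0$, $b_1=4a_2$ and $b_0=2a_1$. The conditions $\mathbb E\omega=\mathbb E[\theta\omega]=0$ give $b_0=b_1=0$, and then $\mathbb E\xi=0$ gives $\eta=0$. This is a contradiction.

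**Step 3: Part (ii).** Put $v=s^2$. Boundedness gives $\|F_0(f,v)\|\to0$. Moreover,

$$(\Pi_2\otimes\Pi_2)F_0=-2\Pi_2f\otimes\Pi_2f,$$

$$(\Pi_2\otimes\Pi_0)F_0=-2\Pi_2f\otimes\Pi_0f+\Pi_2(\theta v)\otimes\theta-\tfrac12\Pi_2v\otimes\Pi_0\theta^2.$$

Thus $\Pi_2f$, $\Pi_2v$ and $\Pi_2(\theta v)$ tend to zero. A subsequence converges to a pair with $f,v,\theta v\in\mathcal P_2$ and margin $\zeta_0$. Since $\theta^3\notin\mathcal P_2$, we can write $v=b_0+b_1\theta$ and $f=a_0+a_1\theta+a_2\theta^2$. Step 1 applied to $F_0=0$ gives the polynomial identity

$$\big(a_1+a_2(t_1+t_2)\big)^2=b_0+\tfrac12b_1(t_1+t_2).$$

Hence $a_2=b_1=0$ and $b_0=a_1^2$. The sign of the margin forces $a_1>0$. ∎

### B.4 Proof of Lemma 3

**Step 1: Reduce to bounded $f$.** For a constant $M$ independent of $f$, $s$ and small $\epsilon$,

$$|f_1-f_2|\le M+\sqrt2e^B|z(f,s)-\zeta_\epsilon|.$$

By Fubini's theorem, some $u_2$ satisfies $\|(z-\zeta_\epsilon)(\cdot,u_2)\|\le d$. Translate $f$ so that $f(u_2)=0$. Clipping $f$ to $[-M,M]$ then changes both $f$ and $z$ by $O(d)$ in $L_2$. It suffices to treat the clipped function, because the difference can afterwards be absorbed into $b$ and $\xi$.

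**Step 2: Choose the coordinates.** By Lemma 2(ii), $\mathbb E[\theta s^2]/\mathbb Es^2\to0$ uniformly as $d+\epsilon\to0$. The smooth function

$$(\kappa,\epsilon)\mapsto\mathbb E[\theta S(\theta)^2]\big/\mathbb E[S(\theta)^2]$$

vanishes at the origin, where its $\kappa$-derivative is $2\mathbb E\theta^2>0$. The implicit function theorem gives $\kappa=o(1)$ for which the two ratios agree. Set

$$c^2=\mathbb E[S(\theta)^2]/\mathbb Es^2,\qquad b=\mathbb ER(\theta)-c\,\mathbb Ef.$$

Then $c\in[1/C,C]$ and $\eta\in\mathcal H$. Applying Lemma 2(ii) along arbitrary sequences shows that $\|\eta\|\to0$ uniformly.

**Step 3: Absorb the nonlinear terms.** The margins are now bounded, so $\|F_\epsilon(cf+b,c^2s^2)\|\le Cd$. The map $F_\epsilon$ is quadratic. Its derivative at $(R(\theta),S(\theta)^2)$ differs from $L$ by $O(\mu)$ in operator norm, and its quadratic term satisfies $\mathcal C(\xi_1-\xi_2)^2=-2\xi\otimes\xi$. Lemma 1 therefore gives

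$$\big\|\mathcal C\big(L\eta+\tfrac1{16}\Omega D^6\big)\big\|\le C\big(d+\mu^5+\mu\|\eta\|+\|\eta\|^2\big).$$

Apply Lemma 2(i). The last two terms can be absorbed because $\mu+\|\eta\|\to0$. ∎

### B.5 Proof of Theorem 1

Apply Lemma 3 with $\epsilon=0$ and $f=r$. Here $\Omega=\kappa^4/10$, so the term $|\kappa|^5$ can be absorbed:

$$\|\eta\|+\kappa^4\le C\|z(r,s)-\zeta_0\|. \tag{B.2}$$

Together with (A.2), this is the first claim. In $L_2$,

$$cr+b=\theta+O(|\kappa|+\|\eta\|),\qquad cs=1+\kappa\theta+O(\kappa^2+\|\eta\|). \tag{B.3}$$

Thus $H=|\kappa|\|\theta\|+O(\kappa^2+\delta)$. This gives $H\le C\delta^{1/4}$ and $|\kappa|\le C(H+\delta)$. The bound on $s^{7/2}$ follows from $S_\kappa^{7/2}=1+\frac72\kappa R_\kappa$ and the uniform bounds on $c$ and $s$. Finally,

$$\mathrm{sd}(cs)\sqrt{1-\rho^2}\le\|cs-1-\kappa(cr+b)\|\le C(\kappa^2+\delta)\le C(H^2+\delta),$$

and $\mathrm{sd}(cs)\asymp H$. ∎

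We record one more consequence of (B.3). If $\kappa\to0$ through nonzero values and $\|\eta\|=o(|\kappa|)$, then

$$\rho\operatorname{sign}\kappa\to1,\qquad H/|\kappa|\to\|\theta\|. \tag{B.4}$$

### B.6 Proof of Theorem 2

**Step 1: Localize.** Give the space of margin arrays the Fisher inner product

$$\langle a,a'\rangle=\sum_{i<j}\frac{\varphi(z_{ij}^*)^2}{\Phi(z_{ij}^*)(1-\Phi(z_{ij}^*))}\,a_{ij}a'_{ij},$$

with norm $|\cdot|$. Let $\bar z$ be $\Phi^{-1}$ of the observed vote fractions. Then $\sqrt N(\bar z-z^*)\Rightarrow X$, a standard Gaussian vector for this inner product. By Skorokhod representation we may assume almost sure convergence. The argument below applies to every choice of minimizers.

Let $\mathcal L_N(z)$ be the sum over pairs of the Bernoulli divergences between $\Phi(\bar z)$ and $\Phi(z)$. The estimator minimizes $\mathcal L_N$, which is comparable to $|z-\bar z|^2$ on bounded sets. Comparison with the truth gives $|\hat z-z^*|=O(N^{-1/2})$. By (B.2),

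$$\|\hat\eta\|+\hat\kappa^4=O(N^{-1/2}).$$

Let $T(\kappa,\eta)$ be the margin array of the right side of (1). It is analytic near the origin, and a neighborhood of the origin corresponds to models in $\Theta_B$. By Lemma 1,

$$T(\kappa,\eta)=z^*+J\eta+\kappa^4W+\kappa K\eta+O(|\kappa|^5+\kappa^2\|\eta\|+\|\eta\|^2),$$

where

$$J\eta=\frac{L\eta}{2\sqrt2D},\qquad W=\frac{D^5}{320\sqrt2},\qquad K=\partial_\kappa\partial_\eta T(0,0).$$

Lemma 2(i) shows that $(\eta,t)\mapsto J\eta+tW$ is injective. A superscript $\perp$ will denote projection onto the orthogonal complement of the range of $J$. In particular, $W^\perp\ne0$.

**Step 2: Take the first limit.** Uniformly over bounded values of $(\sqrt N\eta,\sqrt N\kappa^4)$,

$$2N\mathcal L_N(T(\kappa,\eta))=\big|J\sqrt N\eta+\sqrt N\kappa^4W-X\big|^2+o(1).$$

Hence $(\sqrt N\hat\eta,\sqrt N\hat\kappa^4)$ converges to the unique minimizer $(\eta_X,t_X)$ of $|J\eta+tW-X|^2$ over $\mathcal H\times[0,\infty)$. Here

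$$t_X=\max(Z,0)/|W^\perp|,\qquad Z=\langle X,W^\perp\rangle/|W^\perp|.$$

If $Z>0$, then $|\hat\kappa|\asymp N^{-1/8}$, and (B.4) applies.

**Step 3: Treat $Z<0$.** In this case $J\eta_X=X-X^\perp$. The gradient of $\mathcal L_N$ at $\hat z$ is $-N^{-1/2}(X^\perp+o(1))$, and it is orthogonal to

$$\partial_\kappa T(\hat\kappa,\hat\eta)=4\hat\kappa^3(W+o(1))+N^{-1/2}(K\eta_X+o(1)).$$

Therefore

$$\sqrt N\hat\kappa^3\to-\frac{\langle X^\perp,KJ^{-1}(X-X^\perp)\rangle}{4\langle X^\perp,W\rangle}. \tag{B.5}$$

**Step 4: Show that this limit is nonzero.** Take $\eta=(0,\chi)\in\mathcal H$. Then

$$\partial_\eta T(\kappa,0)\eta=-\frac{T(\kappa,0)(\chi_1+\chi_2)}{2(S_\kappa(\theta_1)^2+S_\kappa(\theta_2)^2)},\qquad K\eta=\frac{D(\theta_1+\theta_2)(\chi_1+\chi_2)}{4\sqrt2}.$$

Regard margin arrays as antisymmetric kernels. By (B.1), the functional $a\mapsto\mathbb E_{\mathbb P\otimes\mathbb P}[\chi_1\chi_2Da]$ vanishes on the range of $J$. Its value at $K\eta$ is $\|\chi\|^4/(2\sqrt2)>0$. Thus the range of $K$ is not contained in that of $J$.

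The numerator of (B.5) is consequently a nonzero bilinear form in the independent Gaussian vectors $X^\perp$ and $X-X^\perp$. It is almost surely nonzero, and it is symmetric conditionally on $X^\perp$. So on $\{Z<0\}$ we have $|\hat\kappa|\asymp N^{-1/6}$, with equally likely limiting signs, and (B.4) applies again.

The two cases together prove all the claims, with $C_\theta=\|\theta\|\,|W^\perp|^{-1/4}$. ∎

### B.7 Proof of Theorem 3

**Step 1: Factor $\Omega$.** By (A.1),

$$\Delta:=10\nu-4\gamma^2=2-\tfrac43\pi+\tfrac14\pi^2.$$

Set $k_+=\sqrt\Delta+3\gamma=0.957\ldots$ and $k_-=\sqrt\Delta-3\gamma=0.098\ldots$. Both are positive, and

$$10\,\Omega(\kappa,\epsilon)=(\kappa^2-k_+\epsilon^2)(\kappa^2+k_-\epsilon^2),\qquad\beta_*^2=4k_+/\pi.$$

**Step 2: Construct a good fit.** Take $\kappa=\pm\sqrt{k_+}\,\epsilon$. Lemma 1 gives $F_\epsilon=O(\epsilon^5)$, and its proof gives the same bound for $F_\epsilon/D^2$. The margins $z(R(\theta),S(\theta))$ and $\zeta_\epsilon$ both equal $(1+o(1))D/\sqrt2$, so their difference is $O(\epsilon^5)$. The model $(\frac{\sqrt\pi}2\epsilon R(\theta),S(\theta))$ belongs to $\Theta_B$ for small $\epsilon$. By (A.2), it has $\mathcal E=O(\epsilon^{12})$.

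**Step 3: Locate every good fit.** Suppose $\mathcal E(r,s)=o(\epsilon^{10})$, and put $f=2r/(\sqrt\pi\epsilon)$. Then $\|z(f,s)-\zeta_\epsilon\|=o(\epsilon^4)$. Lemma 3 gives $\mu\to0$ and

$$\|\eta\|+|\Omega|\le o(\epsilon^4)+C\mu^5.$$

Since $\kappa^2+k_-\epsilon^2\asymp\mu^2$, it follows that $|\kappa^2-k_+\epsilon^2|=o(\kappa^2+\epsilon^2)$. Hence $\kappa^2/\epsilon^2\to k_+$ and $\|\eta\|=o(\epsilon^4)$. In $L_2$,

$$c\,\Pi_0r=\tfrac{\sqrt\pi}2\epsilon\,\theta+O(\epsilon^2),\qquad c\,\Pi_0s=\kappa\theta+O(\epsilon^2).$$

This proves $|\rho|\to1$ and $|\beta|\to\beta_*$. It also gives

$$c\,\Pi_0r_q=\tfrac{\sqrt\pi}2\epsilon\,\big[(1+\Phi^{-1}(q)\beta)\,\theta+o(1)\big].$$

If $q<\Phi(-1/\beta_*)$ and $\beta>0$, the coefficient of $\theta$ is eventually negative and bounded away from zero. If $\beta<0$, the same holds with $1-q$ in place of $q$. ∎

### B.8 Proof of Theorem 4

**Step 1: Control the thresholds.** Each $\ell_j$ is convex, because the ordered probit log-likelihood is concave in its standardized thresholds (Pratt, 1981). Moreover, $\ell_0$ and $\ell_2$ have positive second derivatives in $x_1$ and $x_2$, respectively. So $\mathcal A(0,\cdot)$ has a positive definite Hessian. It diverges as $t_1\to-\infty$, $t_2\to\infty$ or $t_2-t_1\to0$. Hence $t^*$ exists and is unique. Formula (2) follows from $\partial_\kappa R_\kappa(\theta)=\theta^2/2$ and $\partial_\kappa S_\kappa(\theta)=\theta$ at $\kappa=0$.

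Write $\mathcal A^*=\mathcal A(0,t^*)$, and let $c_1,c_2,\ldots$ denote positive constants. For small $\kappa$ and for $t$ in any fixed compact subset of $\{t_1<t_2\}$,

$$\mathcal A(\kappa,t)-\mathcal A^*\ge c_1|t-t^*|^2+\alpha\kappa-C|\kappa||t-t^*|-C\kappa^2\ge\alpha\kappa-C'\kappa^2. \tag{B.6}$$

**Step 2: Bound the optimum from above.** Let $\mathcal J=\mathcal E+\lambda(\mathcal M_{\rm anc}-\mathcal A^*)$. Apply the affine map sending $t^*$ to $\tau$ to a ridge point with small $\kappa$. The result lies in $\Theta_B$, and Proposition 1 gives

$$\mathcal J\le C\kappa^8+\lambda\alpha\kappa+C\lambda\kappa^2.$$

Choosing $\kappa=-c_2\lambda^{1/7}\operatorname{sign}\alpha$ with $c_2$ small yields $\inf\mathcal J\le-c_3\lambda^{8/7}$.

**Step 3: Locate the minimizer.** Since $\mathcal M_{\rm anc}\ge0$, the given fit has $\mathcal E=O(\lambda)$, and Theorem 1 applies. In its coordinates (1), the quantities $c$, $1/c$ and $|b|$ are bounded. The transformed thresholds $t=c\tau+b$ therefore lie in a fixed compact subset of $\{t_1<t_2\}$. The pointwise anchor loss is Lipschitz on the relevant bounded set, so

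$$\mathcal M_{\rm anc}\ge\mathcal A(\kappa,t)-C\|\eta\|.$$

Together with Theorem 1 and (B.6), this gives

$$\mathcal J\ge c_4(\|\eta\|^2+\kappa^8)+\lambda\big(\alpha\kappa-C\kappa^2-C\|\eta\|\big).$$

Now use $C\lambda\|\eta\|\le\frac12c_4\|\eta\|^2+C'\lambda^2$, the fact that $\kappa\to0$, and Step 2. We obtain

$$c_5\big(\|\eta\|^2+\kappa^8+\lambda^{8/7}\big)\le-\lambda\alpha\kappa\,(1+o(1)).$$

It follows that $\operatorname{sign}\kappa=-\operatorname{sign}\alpha$, $|\kappa|\asymp\lambda^{1/7}$ and $\|\eta\|=O(\lambda^{4/7})$. Apply (B.4). ∎

### B.9 Proof of Corollary 1

The labels do not depend on $a$. At $a=0$ the optimal thresholds are $(-t_0,t_0)$, where $t_0=\Phi^{-1}(3/4)$. The Hessian is positive definite, so the implicit function theorem gives $t^*=(-t_0,t_0)+O(a)$. At $(-t_0,t_0)$,

$$\mathbb E[\theta_0\,\partial_1\ell_A]=\varphi(t_0)(m_1-m_0),\qquad\mathbb E[\theta_0\,\partial_2\ell_A]=\varphi(t_0)(m_2-m_1).$$

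Substitution into (2) gives

$$\alpha=-a\,t_0\,\varphi(t_0)\,(m_0-2m_1+m_2)+O(a^2).$$

For small $a>0$, this is nonzero and has the sign opposite to that of $m_0-2m_1+m_2$. Theorem 4 gives the claim. ∎
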